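\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\normal}{\mathrm{N}}
\newcommand{\lasso}{\hat\theta^{\mathrm{L}}}
\newcommand{\ridge}{\hat\theta^{\mathrm{R}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Limit Theorem for the Sparse Projection-Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
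We give a short proof of the theorem of Pal and Ghosal on the joint weak limit of the sparse projection-posterior and the LASSO in linear regression, under its original assumptions. The proof rests on an identity. Once the active coefficients have the right signs, the rescaled sparse projection is exactly equal to its limiting version evaluated at a slightly shifted point. The theorem then follows from the central limit theorem for least squares, without any convergence of objective functions or any argmax theorem. The same identity gives the limiting coverage of a credible interval for an asymptotically uncorrelated predictor, with one argument for zero and non-zero coefficients. We correct the earlier coverage statements for a point mass and a scale factor, and confirm that the interval can be calibrated to any target level.
\end{abstract}

\section{Introduction}

Variable selection makes a regression model easier to interpret, but it makes uncertainty harder to quantify. The LASSO \citep{tibshirani} shows the difficulty even when the dimension is fixed. Its limiting distribution, found by \citet{knight}, is biased in the active coordinates and has point masses in the others. The coverage of confidence sets centered at the LASSO was studied by \citet{potscher} for orthogonal designs and by \citet{ewald18} for general designs of full rank.

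A Bayesian way to impose structure is to sample from an unrestricted posterior and then project each draw; see \citet{lin}, \citet{chakraborty} and \citet{astfalck}. \citet{pal} took the projection to be the LASSO map. Their main limit theorem (their Theorem~2) identifies the joint weak limit of the resulting random measure and the LASSO estimator, and their coverage results are deduced from it. Their proof first confines the error variance to a shrinking neighborhood. It then finds the conditional limit of a localized objective process, applies the argmax theorem given the data, and combines the outcome with the theorem of Knight and Fu.

Convexity offers known shortcuts for arguments of this kind. The argmax theorem may be replaced by the convexity lemmas of \citet{hjort}. Closer to our approach, \citet{quaini} write a penalized estimator as a proximal map of an initial estimator and obtain its limit from epi-convergence of the penalties. Both routes still need a theorem that turns convergence of functions into convergence of minimizers. The ingredients that we use instead are familiar. The Karush--Kuhn--Tucker (KKT) conditions express the least squares estimator through the LASSO and a subgradient, and \citet{zhou} and \citet{ewald20} derived finite-sample distributions from this relation. Proximal maps are nonexpansive \citep{moreau}, a fact applied to posterior distributions by \citet{xu} and \citet{astfalck}. Splitting a draw into the estimation error and an independent Gaussian term is standard for non-smooth functionals, both for the bootstrap \citep{dumbgen} and for the posterior \citep{kitagawa}.

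This paper removes the passage from objective functions to minimizers. We observe that the subgradient certifying the finite-sample minimizer also certifies the same point as the minimizer of the limiting problem, after the input is moved by $o(1)$. Thus the LASSO and the projected draw are both values of one fixed Lipschitz map, and joint convergence follows by continuous mapping. The theorem of Knight and Fu comes out as a by-product, and no contraction rate for the error variance is needed. Because the identity is exact, it also keeps track of the posterior point mass at zero, which weak convergence alone does not control. We prove the main limit theorem exactly as stated by \citet{pal}. Parts of their coverage results (their Theorems~3 and~4) do not hold as stated, and we prove these in corrected form.

Section~\ref{setup} fixes the model and the notation. Section~\ref{main} states the results and explains the corrections, and Section~\ref{numerical} evaluates the coverage formulas. Section~\ref{conclusion} concludes. All proofs are in the appendix.

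\section{Setup and Methodology}\label{setup}

We work in the setting of \citet{pal}. The observations satisfy
\begin{equation}
Y=X\theta^0+\varepsilon,
\end{equation}
where $X$ is a deterministic $n\times p$ matrix with rows $X_i^\T$, and $\varepsilon_1,\varepsilon_2,\ldots$ are i.i.d.\ with mean $0$ and variance $\sigma_0^2\in(0,\infty)$. The errors need not be normal. The dimension $p$ and the vector $\theta^0$ are fixed, and the coordinates are ordered so that $\theta_j^0\ne0$ exactly when $j\le s_0$. Put $C_n=n^{-1}X^\T X$, and let $\hat\theta$ be the least squares estimator.

The working model has $\normal(0,\sigma^2)$ errors and the prior $\theta\mid\sigma\sim\normal_p(0,\sigma^2a_n^{-1}I_p)$, $\sigma^{-2}\sim\mathrm{Ga}(b_1,b_2)$, with $a_n>0$ and $b_1,b_2\ge0$. Let $\ridge$ and $R_n$ be the minimizer and the minimum of $u\mapsto\|Y-Xu\|^2+a_n\|u\|^2$. By conjugacy, the posterior $\Pi(\cdot\mid Y)$ is
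\begin{equation}\label{posterior}
\theta\mid(Y,\sigma)\sim\normal_p\big(\ridge,\sigma^2(X^\T X+a_nI_p)^{-1}\big),\qquad
\sigma^{-2}\mid Y\sim\mathrm{Ga}(b_1+n/2,\;b_2+R_n/2).
\end{equation}
In the degenerate case $b_2=R_n=0$, we set $\sigma=0$. For a tuning parameter $\lambda_n\ge0$, the sparse projection is
\begin{equation}\label{projection}
\iota(\theta)=\argmin_{u\in\R^p}\{(\theta-u)^\T C_n(\theta-u)+\lambda_n\|u\|_1\}.
\end{equation}
The LASSO is $\lasso=\iota(\hat\theta)$, and the sparse projection-posterior is the posterior law of $\theta^*=\iota(\theta)$. Their rescaled versions are
\[
\xi_n=\sqrt n(\lasso-\theta^0),\qquad T_n^*=\sqrt n(\theta^*-\theta^0),\qquad \Xi_n=\Pi(T_n^*\in\cdot\mid Y).
\]

We write $\mathcal L$ for a law, $\rightsquigarrow$ for weak convergence, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The symbols $\P$, $\E$, $o_p$ and $O_p$ refer to the true law of the data, jointly with any auxiliary variables. The space $\mathfrak M(\R^p)$ of probability measures carries the weak topology. This topology is metrized by
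\[
d(Q,Q')=\sup\Big\{\Big|\int f\,dQ-\int f\,dQ'\Big|:\ |f|\le1,\ f\text{ is 1-Lipschitz}\Big\};
\]
see \citet[Theorem~11.3.3]{dudley}.

\section{Main Results}\label{main}

The following conditions are those of \citet{pal}.

\begin{assumption}[Design]\label{design}
As $n\to\infty$, $C_n$ has a positive definite limit $C$, and $\max_{i\le n}\|X_i\|^2=o(n)$.
\end{assumption}

\begin{assumption}[Penalty and prior]\label{tuning}
As $n\to\infty$, $\sqrt n\lambda_n\to\lambda_0\in[0,\infty)$ and $a_n=o(\sqrt n)$.
\end{assumption}

We always take $n$ large enough for $C_n$ to be invertible. All limits are expressed through the map
\begin{equation}\label{G}
G(w)=\argmin_{t\in\R^p}\{t^\T Ct-2t^\T Cw+\lambda_0\rho(t)\},\qquad
\rho(t)=\sum_{j\le s_0}t_j\sign(\theta_j^0)+\sum_{j>s_0}|t_j|.
\end{equation}
The minimizers in \eqref{projection} and \eqref{G} exist and are unique by strong convexity.

\begin{theorem}[\citealp{pal}, Theorem~2]\label{limit}
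Let $\Delta\sim\normal_p(0,I_p)$, $V=\sigma_0C^{-1/2}\Delta$ and $W^*\mid\Delta\sim\normal_p(V,\sigma_0^2C^{-1})$. Put $\xi=G(V)$, $T^*=G(W^*)$ and $\Xi=\mathcal L(T^*\mid\Delta)$. Under Assumptions~\ref{design} and~\ref{tuning},
\[
(\Xi_n,\xi_n)\rightsquigarrow(\Xi,\xi)\qquad\text{in }\mathfrak M(\R^p)\times\R^p.
\]
\end{theorem}

Convergence of the second component is the theorem of \citet{knight} for the LASSO. The translate of a measure by a vector depends continuously on the pair, so the posterior may also be centered at the LASSO.

\begin{corollary}
Under the same assumptions, $\big(\Pi(\sqrt n(\theta^*-\lasso)\in\cdot\mid Y),\xi_n\big)\rightsquigarrow\big(\mathcal L(T^*-\xi\mid\Delta),\xi\big)$.
\end{corollary}

We turn to credible sets. Let $\K$ be a convex neighborhood of $0$, with Minkowski functional $\|x\|_\K=\inf\{s>0:x/s\in\K\}$. Let $F_n$ be the posterior distribution function of $\|T_n^*-\xi_n\|_\K$. For $0<\alpha<1$, let $r_n$ be any measurable choice of a $(1-\alpha)$-quantile, so that
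\begin{equation}\label{quantile}
F_n(r_n-)\le1-\alpha\le F_n(r_n).
\end{equation}
This includes the choice made by \citet{pal}. The credible set is the closed ball
\[
B_n=\{u\in\R^p:\|\sqrt n(u-\lasso)\|_\K\le r_n\}.
\]
For $Q\in\mathfrak M(\R^p)$ and $x\in\R^p$, define
\[
H_\le(Q,x)=Q\{t:\|t-x\|_\K\le\|{-x}\|_\K\},\qquad
H_<(Q,x)=Q\{t:\|t-x\|_\K<\|{-x}\|_\K\}.
\]
When $\K$ is symmetric, $\|\cdot\|_\K$ is a seminorm and $\|{-x}\|_\K=\|x\|_\K$.

\begin{theorem}\label{coverage}
Under Assumptions~\ref{design} and~\ref{tuning},
\[
\P\big(H_\le(\Xi,\xi)<1-\alpha\big)\le\liminf_{n\to\infty}\P(\theta^0\in B_n)
\le\limsup_{n\to\infty}\P(\theta^0\in B_n)\le\P\big(H_<(\Xi,\xi)\le1-\alpha\big).
\]
\end{theorem}

The lower bound is that of \citet[Theorem~3]{pal}. Their upper bound has $H_\le$ in place of $H_<$. The two versions agree when $\Xi$ almost surely gives no mass to the sphere $\{t:\|t-\xi\|_\K=\|{-\xi}\|_\K\}$. Otherwise their bound can fail, as Remark~\ref{atom} shows.

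\subsection{Special Case: A Coefficient of an Uncorrelated Predictor}

Fix $j$ and take $\K=\{x:|x_j|\le1\}$. Then $\theta^0\in B_n$ means that $\theta^0_j$ lies in the credible interval
\[
J_n=[\lasso_j-r_n/\sqrt n,\ \lasso_j+r_n/\sqrt n].
\]

\begin{assumption}[Uncorrelated predictor]\label{uncorrelated}
The limit $C$ satisfies $C_{jl}=0$ for all $l\ne j$.
\end{assumption}

\begin{theorem}\label{interval}
Let $c_j=C_{jj}$ and $\kappa=\lambda_0/(\sigma_0\sqrt{c_j})$. Under Assumptions~\ref{design}--\ref{uncorrelated},
\begin{equation}\label{explicit}
\P(\theta_j^0\in J_n)\to
\begin{cases}
\Phi(\kappa/2+z_{\alpha/2})-\Phi(\kappa/2-z_{\alpha/2}),&\text{if }\theta_j^0\ne0,\\[2pt]
2\Phi(\kappa/2+z_{\alpha/2})-1,&\text{if }\theta_j^0=0.
\end{cases}
\end{equation}
\end{theorem}

As $z_{\alpha/2}$ runs over $(0,\infty)$, the first limit increases continuously and strictly from $0$ to $1$. Hence every target in $(0,1)$ is attained at non-zero coefficients by a unique credibility level. The second limit is at least the first, because $\Phi(\kappa/2-z)\ge1-\Phi(\kappa/2+z)$. The calibrated interval therefore has at least the target coverage at a zero coefficient. This proves the calibration property proposed by \citet{pal}, who compared the two cases numerically.

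\begin{remark}\label{atom}
For a zero coefficient and $c_j=\sigma_0=1$, Theorem~4 of \citet{pal} gives the limit as $\P(H_\le(\Xi,\xi)\le1-\alpha)$, which is also the upper bound in their Theorem~3. This counts the posterior point mass at the true value against coverage. To see that both statements fail, take $C_n=I_2$, $\theta^0=(1,0)^\T$, $j=2$, $\sigma_0=1$, $\lambda_0=8$ and $\alpha=0.05$. The interval covers $0$ whenever $\lasso_2=0$, and the probability of this tends to $2\Phi(4)-1>0.9999$. However, $|\Delta_2|\le2$ implies $\xi_2=0$ and
\[
H_\le(\Xi,\xi)=\P(|W_2^*|\le4\mid\Delta)\ge2\Phi(2)-1>0.95.
\]
Thus $\P(H_\le(\Xi,\xi)\le0.95)\le\P(|\Delta_2|>2)<0.05$.
\end{remark}

\begin{remark}\label{scale}
The first line of \eqref{explicit} is the formula of \citet[Theorem~4]{pal}, except that they have $\lambda_0\sqrt{c_j}/\sigma_0$ in place of $\kappa$. The two agree when $c_j=1$. In general, $\xi_j$ has absolute bias $\lambda_0/(2c_j)$ and standard deviation $\sigma_0/\sqrt{c_j}$, and their ratio is $\kappa/2$.
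\end{remark}

\section{Numerical Results}\label{numerical}

Table~\ref{values} evaluates \eqref{explicit} directly; no simulation is involved. The calibrated levels agree with Table~1 of \citet{pal}, provided that their table is entered at $\kappa$. The scale matters for predictors that are not standardized. For example, $\lambda_0=\sigma_0=1$ and $c_j=1/4$ give $\kappa=2$, so a $95\%$ credible interval covers a non-zero coefficient with limiting probability $0.830$. The other scaling in Remark~\ref{scale} would predict $0.943$.

\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\toprule
$\kappa$&0&0.5&1&2\\
\midrule
Coverage at credibility $0.95$, $\theta_j^0\ne0$&0.950&0.943&0.921&0.830\\
Coverage at credibility $0.95$, $\theta_j^0=0$&0.950&0.973&0.986&0.997\\
Credibility needed for coverage $0.95$, $\theta_j^0\ne0$&0.950&0.957&0.971&0.992\\
\bottomrule
\end{tabular}
\caption{Limiting coverage and calibrated credibility levels.}\label{values}
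\end{table}

\section{Conclusion}\label{conclusion}

In fixed dimension, the sparse projection and its limit have the same subgradients near the true parameter. This reduces the limit theorem for the projection-posterior to the asymptotic normality of least squares, and it gives closed forms for the coverage at both zero and non-zero coefficients. The argument uses the piecewise linearity of the $\ell_1$-penalty, and its conclusions are pointwise in $\theta^0$. Growing dimension and non-convex penalties would need further work.

\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the Lindeberg--Feller, continuous mapping and portmanteau theorems. We also use Slutsky's lemma in a metric space: a sequence at distance $o_p(1)$ from a weakly convergent sequence has the same limit. See \citet[Chapters~2 and~18]{vaart} for these results.

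The subdifferential $\partial\|u\|_1$ consists of the vectors $g\in[-1,1]^p$ with $g_j=\sign(u_j)$ whenever $u_j\ne0$. Likewise, $\partial\rho(t)$ consists of the $g\in[-1,1]^p$ with $g_j=\sign(\theta_j^0)$ for $j\le s_0$, and $g_j=\sign(t_j)$ whenever $j>s_0$ and $t_j\ne0$. Put $A_n=\sqrt n\lambda_nC_n^{-1}/2$ and $A=\lambda_0C^{-1}/2$, so that $A_n\to A$. A point minimizes a convex function exactly when $0$ is a subgradient there. This gives the KKT conditions
\begin{align}
u=\iota(\theta)&\iff\sqrt n(\theta-u)=A_ng\ \text{ for some }g\in\partial\|u\|_1,\label{kktn}\\
t=G(w)&\iff w-t=Ag\ \text{ for some }g\in\partial\rho(t).\label{kkt}
\end{align}
Assumptions~\ref{design} and~\ref{tuning} are in force throughout.

\begin{lemma}\label{identity}
The map $G$ is Lipschitz. If $\vartheta_n$ are random vectors with $w_n=\sqrt n(\vartheta_n-\theta^0)=O_p(1)$, then there are $\tilde w_n=w_n+o_p(1)$ such that, with probability tending to one,
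\[
\sqrt n\big(\iota(\vartheta_n)-\theta^0\big)=G(\tilde w_n).
\]
\end{lemma}

\begin{proof}
Let $t=G(w)$ and $t'=G(w')$, with $g,g'$ as in \eqref{kkt}. Each product $(t_j-t'_j)(g_j-g'_j)$ is nonnegative, so
\[
(t-t')^\T C\{(w-w')-(t-t')\}=\tfrac12\lambda_0(t-t')^\T(g-g')\ge0.
\]
The Cauchy--Schwarz inequality gives $\|C^{1/2}(t-t')\|\le\|C^{1/2}(w-w')\|$. The same computation shows that $\iota$ is continuous, and hence measurable.

Now write $\iota(\vartheta_n)=\theta^0+t_n/\sqrt n$. By \eqref{kktn},
\[
w_n-t_n=A_ng_n,\qquad g_n\in\partial\|\theta^0+t_n/\sqrt n\|_1,
\]
where we take $g_n$ to be the sign vector if $\lambda_n=0$. Since $g_n$ is bounded, $t_n=O_p(1)$. With probability tending to one, the first $s_0$ coordinates of $\theta^0+t_n/\sqrt n$ therefore have the signs of $\theta^0$. The remaining coordinates always have the signs of $t_n$. On this event $g_n\in\partial\rho(t_n)$, so \eqref{kkt} gives $t_n=G(\tilde w_n)$ for
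\[
\tilde w_n=t_n+Ag_n=w_n+(A-A_n)g_n=w_n+o_p(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{draw}
We have $V_n:=\sqrt n(\hat\theta-\theta^0)\rightsquigarrow V$. Moreover, a draw $\theta$ from $\Pi(\cdot\mid Y)$ can be constructed so that
\[
\sqrt n(\theta-\theta^0)=V_n+U+o_p(1),
\]
where $U\sim\normal_p(0,\sigma_0^2C^{-1})$ is independent of $Y$.
\end{lemma}

\begin{proof}
The vector $C_nV_n=\sum_in^{-1/2}X_i\varepsilon_i$ has mean $0$ and covariance $\sigma_0^2C_n\to\sigma_0^2C$. With $\mu_n=n^{-1/2}\max_i\|X_i\|\to0$, its Lindeberg sum at level $\eta>0$ is at most $\mathrm{tr}(C_n)\,\E[\varepsilon_1^2\,1\{\mu_n|\varepsilon_1|>\eta\}]\to0$. Hence $V_n\rightsquigarrow V$.

Take $Z\sim\normal_p(0,I_p)$ and $\Gamma_n\sim\mathrm{Ga}(b_1+n/2,1)$, independent of each other and of $Y$. Let $D_n=C_n+n^{-1}a_nI_p$, which tends to $C$, and set
\[
\sigma^2=(b_2+R_n/2)/\Gamma_n,\qquad\theta=\ridge+\sigma(nD_n)^{-1/2}Z,\qquad U=\sigma_0C^{-1/2}Z.
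\]
Given $Y$, the pair $(\theta,\sigma)$ has the law \eqref{posterior}. The definition of $R_n$ as a minimum gives
\[
\|\varepsilon\|^2-V_n^\T C_nV_n=\|Y-X\hat\theta\|^2\le R_n\le\|\varepsilon\|^2+a_n\|\theta^0\|^2.
\]
By the law of large numbers, $R_n/n\to\sigma_0^2$ and $\Gamma_n/n\to1/2$ in probability, so $\sigma=\sigma_0+o_p(1)$. Finally, $\ridge=D_n^{-1}C_n\hat\theta$ yields
\[
\sqrt n(\theta-\hat\theta)=\sigma D_n^{-1/2}Z-n^{-1/2}a_nD_n^{-1}\hat\theta=U+o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}]
Apply Lemma~\ref{identity} to $\hat\theta$ and to the draw $\theta$ of Lemma~\ref{draw}. With probability tending to one,
\begin{equation}\label{representation}
\xi_n=G\big(V_n+o_p(1)\big),\qquad T_n^*=G\big(V_n+U+o_p(1)\big).
\end{equation}
As $G$ is Lipschitz, $\xi_n=G(V_n)+o_p(1)$ and $T_n^*=G(V_n+U)+o_p(1)$. Let $Q_v=\mathcal L(G(v+U))$. Given $Y$, the vectors $T_n^*$ and $G(V_n+U)$ have laws $\Xi_n$ and $Q_{V_n}$, so
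\[
\E\,d(\Xi_n,Q_{V_n})\le\E\min\{2,\|T_n^*-G(V_n+U)\|\}\to0.
\]
Thus $(\Xi_n,\xi_n)$ is at distance $o_p(1)$ from $(Q_{V_n},G(V_n))$. The map $v\mapsto(Q_v,G(v))$ is Lipschitz because $G$ is. Since $V_n\rightsquigarrow V$, both pairs converge weakly to $(Q_V,G(V))=(\Xi,\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{coverage}]
Put $x_n=\|{-\xi_n}\|_\K$. Then $\theta^0\in B_n$ means $x_n\le r_n$, and $H_<(\Xi_n,\xi_n)=F_n(x_n-)$. By \eqref{quantile}, $x_n\le r_n$ implies $F_n(x_n-)\le1-\alpha$, while $x_n>r_n$ implies $F_n(x_n-)\ge1-\alpha$. Hence
\begin{equation}\label{sandwich}
\{H_<(\Xi_n,\xi_n)<1-\alpha\}\subset\{\theta^0\in B_n\}\subset\{H_<(\Xi_n,\xi_n)\le1-\alpha\}.
\end{equation}
The function $\|\cdot\|_\K$ is finite and convex, so it is continuous. Therefore $H_\le(Q,x)$ and $H_<(Q,x)$ are the masses that $Q\otimes\delta_x$ gives to a fixed closed set and a fixed open set in $\R^{2p}$, respectively, where $\delta_x$ is the point mass at $x$. This product measure depends continuously on $(Q,x)$. By the portmanteau theorem, $H_\le$ is upper semicontinuous and $H_<$ is lower semicontinuous. So $\{H_\le<1-\alpha\}$ is open and $\{H_<\le1-\alpha\}$ is closed. Since $H_<\le H_\le$, both bounds follow from \eqref{sandwich}, Theorem~\ref{limit} and the portmanteau theorem.
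\end{proof}

\begin{proof}[Proof of Theorem~\ref{interval}]
Put $\tau=\sigma_0/\sqrt{c_j}$ and $k=\lambda_0/(2c_j)=\tau\kappa/2$. Under Assumption~\ref{uncorrelated}, the $j$th row of \eqref{kkt} reads $w_j-t_j=kg_j$. Thus $G_j(w)=m(w_j)$, where
\[
m(x)=\begin{cases}x-k\sign(\theta_j^0),&\text{if }\theta_j^0\ne0,\\ \sign(x)\max(|x|-k,0),&\text{if }\theta_j^0=0.\end{cases}
\]
In both cases, for all real $x$ and $y$,
\begin{equation}\label{equivalence}
|m(y)-m(x)|<|m(x)|\iff|y-x|<|m(x)|.
\end{equation}
This is clear if $m$ is a translation or if $m(x)=0$. Otherwise, by symmetry, we may assume that $x=k+m(x)>k$, and then each side says that $k<y<k+2m(x)$.

By \eqref{representation} and \eqref{equivalence}, there is $e_n=o_p(1)$ such that the events $\{|T^*_{nj}-\xi_{nj}|<|\xi_{nj}|\}$ and $\{|U_j+e_n|<|\xi_{nj}|\}$ agree with probability tending to one. The variable $U_j\sim\normal(0,\tau^2)$ is independent of $Y$, and the density of $|U_j|$ is at most $1/\tau$. So, for every $\eta>0$, deleting $e_n$ changes the second event on a set of probability at most $\P(|e_n|>\eta)+2\eta/\tau$. Letting $n\to\infty$ and then $\eta\to0$ shows that this change is negligible. Taking conditional probabilities given $Y$, we obtain
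\[
H_<(\Xi_n,\xi_n)=2\Phi(|\xi_{nj}|/\tau)-1+o_p(1)\rightsquigarrow2\Phi(|\xi_j|/\tau)-1.
\]
The limit has no atom at $1-\alpha$, because $\xi_j=m(\tau\Delta_j)$ has no atom away from $0$. By \eqref{sandwich}, the coverage therefore tends to $\P(|\xi_j|\le\tau z_{\alpha/2})$. This equals $\P(|\Delta_j-\sign(\theta_j^0)\kappa/2|\le z_{\alpha/2})$ if $\theta_j^0\ne0$, and $\P(|\Delta_j|\le\kappa/2+z_{\alpha/2})$ if $\theta_j^0=0$. These are the two values in \eqref{explicit}.
\end{proof}

\end{document}
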